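# On the Speed of Auto Rate-Tuning with Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Ali Mehmeti-Göpel and Wand, a warm-up of $L$ steps equalizes the effective learning rates (ELRs) of $L$ normalized layers trained without momentum. We determine how fast any warm-up can be when momentum is present. Let $R_T$ be the ratio of the largest to the smallest ELR after $T$ steps, and let neighboring layers start within a factor of 4 of each other. For SGD with a momentum buffer of fixed coefficient $\beta\in(0,1)$, every learning rate schedule leaves $R_T=\Omega(\beta^T\sqrt{R_0})$, and an explicit schedule attains $R_T=O(1+\beta^T\sqrt{R_0})$. Both bounds hold for arbitrary scale-invariant losses, on every run whose base gradients vary by a bounded factor and do not nearly cancel the buffer.

Under the same conditions, the other standard implementation of momentum attains $R_T=O(R_0^{2^{-T}})$. With exploding gradients, the two implementations thus need $\Theta(L)$ and $O(\log L)$ steps to reach bounded spread, although they coincide at constant learning rates. For constant base gradients orthogonal to the buffer, we find the optimal warm-up length up to an additive constant. It is about $0.91L$ for the ReLU gradient profile at $\beta=0.9$, and $\ell_2$ weight decay saves at most $O(\log L)$ steps.

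## 1 Introduction

Depth makes neural networks expressive, but it can also make their layers learn at very different speeds. In a batch-normalized feedforward network, gradient norms at initialization grow exponentially from the last layer to the first (Yang et al., 2019). The *effective learning rate* (ELR) of a layer, its gradient norm divided by its weight norm, then spans many orders of magnitude, and no single learning rate suits all layers.

Normalization also supplies a remedy. Large gradients inflate a layer's weights, which in turn lowers its ELR. Ali Mehmeti-Göpel and Wand (2024) turned this *auto rate-tuning* into a warm-up scheme that equalizes $L$ layers in $L$ steps, in a model that leaves out momentum. Our objective is to determine how far these $L$ steps can be shortened. A momentum buffer changes the answer: it keeps the unbalanced initial gradients and applies them again at every later step.

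## 2 Related Work and Contributions

Arora et al. (2019) described auto rate-tuning for scale-invariant layers. Li and Arora (2020) showed that weight norms also increase under momentum, and that weight decay can be traded for an exponentially growing learning rate. Wan et al. (2021) proved linear convergence to an equilibrium for constant hyper-parameters and small weight decay, and estimated the time needed to return to it after a learning rate drop. Kosson et al. (2024a) derived such equilibria in a random walk model by summing each gradient's contributions over time, a device that we use as well. Warm-up has further been explained through sharpness (Kalra and Barkeshli, 2024) and through large angular updates (Kosson et al., 2024b). Goyal et al. (2017) pointed out that the two usual implementations of momentum differ when the learning rate changes.

Without momentum, the model of Ali Mehmeti-Göpel and Wand is the recursion $x\mapsto x+\lambda^2/x$. Up to rescaling, this is the scaled Newton iteration for the polar decomposition. Finite termination (Kenney and Laub, 1992), convergence in $O(\log\log R_0)$ steps (Byers and Xu, 2008) and optimality on an interval (see Nakatsukasa and Freund, 2016) are known for it, and we do not claim these facts as new. To our knowledge, no earlier work bounds the speed of equalization over *all* schedules in the presence of momentum.

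In this work, we first extend the model to momentum, assuming constant base gradients orthogonal to the buffer. For initial ELRs without large gaps, we determine the smallest spread attainable in $T$ steps. The answer is exact up to constant factors when momentum is bounded away from zero. It is exact up to factors polynomial in $L$ and $T$ for arbitrary momentum and $\ell_2$ weight decay. We then show that the bounds for constant momentum survive arbitrary gradient directions and bounded fluctuations, provided that gradients do not nearly cancel the buffer. In that setting, we obtain an exponential separation between the two implementations of momentum.

## 3 Auto Rate-Tuning with Momentum and Its Speed

### 3.1 Training Dynamics with a Momentum Buffer

We consider $L\ge2$ scale-invariant layers and omit the layer index where possible. The weights $W_t$ and the minibatch gradient $g_t$ of such a layer satisfy $\langle g_t,W_t\rangle=0$. We study the **buffer form** of momentum, which is the one used in PyTorch:

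$$m_t=\beta_tm_{t-1}+g_t,\qquad W_{t+1}=W_t-\lambda_tm_t,\qquad m_{-1}=0.\tag{1}$$

All layers share $\lambda_t\ge0$ and $\beta_t\in[0,1]$. We set $\beta_0=0$, and conditions on $\beta_t$ refer to $t\ge1$. Horizons satisfy $T\ge1$, and there is no weight decay unless stated. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on a constant momentum $\beta$.

**Definition 3.1 (ELR Spread).** A layer has *base gradient* $c_t=\|W_t\|\|g_t\|$ and ELR $E(t)=\|g_t\|/\|W_t\|$. We write $R_{jk}(t)=E_j(t)/E_k(t)$ and call $R_t=\max_{j,k}R_{jk}(t)$ the *spread*. The initialization is *graded* if the layers can be numbered so that $1\le R_{j,j+1}(0)\le4$ for all $j<L$.

The main graded example is the **exploding profile** that Ali Mehmeti-Göpel and Wand use for feedforward ReLU networks. It has $R_{j,j+1}(0)=\alpha=\sqrt{\pi/(\pi-1)}$, so $R_0=\alpha^{L-1}$.

Dividing a layer's vectors $W_t,g_t,m_t$ by $\sqrt{c_0}$ changes neither Eq. 1 nor its ELR. We therefore take $c_0=1$ in every layer and write $x_t=\|W_t\|^2$. Let $a$ and $b$ be the smallest and largest $x_0$ among the layers. Then $R_0=b/a$, and $\kappa=\sqrt{ab}$ is the *critical learning rate* of Ali Mehmeti-Göpel and Wand.

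**Definition 3.2 (Discrete Model).** In the discrete model, $c_t=c_0$ and $\langle g_t,m_{t-1}\rangle=0$ for all layers and steps. In particular, $E(t)=1/x_t$.

The orthogonality idealizes a random walk in high dimension. The model is realized exactly by the losses $\sum_jc^j\langle\xi^j_t,W^j\rangle/\|W^j\|$, with unit vectors $\xi_t^j$ orthogonal to $W_t^j$ and $m_{t-1}^j$. Section 4 relaxes both assumptions.

Unrolling Eq. 1 gives

$$W_T=W_0-\sum_{s<T}\Lambda_{s,T}\,g_s,\qquad \Lambda_{s,T}=\sum_{t=s}^{T-1}\lambda_t\,\beta_{s+1}\cdots\beta_t.\tag{2}$$

**Proposition 3.3 (Weight Norms).** In the discrete model, $x_T$ is non-decreasing in $T$ and

$$x_T=x_0+\sum_{s<T}\frac{\Lambda_{s,T}^2}{x_s}.\tag{3}$$

*Proof.* Put $V_s=W_s-\Lambda_{s,T}m_s$ and $V_{-1}=W_0$, so that $V_{T-1}=W_T$. From $\Lambda_{s-1,T}=\lambda_{s-1}+\beta_s\Lambda_{s,T}$ we get $V_{s-1}=W_s-\beta_s\Lambda_{s,T}m_{s-1}$. Hence $V_{s-1}\perp g_s$ and $V_s=V_{s-1}-\Lambda_{s,T}g_s$. Since $\|g_s\|^2=1/x_s$, the Pythagorean theorem gives Eq. 3. Each of its summands is non-decreasing in $T$. ∎

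Without momentum, Eq. 3 is the original recursion $x_{t+1}=x_t+\lambda_t^2/x_t$.

### 3.2 A Lower Bound for Every Schedule

Our lower bounds compare the two extreme layers with one layer in between.

**Proposition 3.4 (Three Layers).** Let the initialization be graded. Suppose that for some $\sigma\ge0$ and $H,C\ge1$, every layer satisfies

$$\max\Big(x_0,\frac{\sigma^2}{x_0}\Big)\le x_T\le C\Big(x_0+\frac{H\sigma^2}{x_0}\Big).$$

Then $Q=\max_jx_T^j/\min_jx_T^j$ is at least $\frac{2}{5C}\sqrt{R_0/H}$.

*Proof.* The extreme layers give $\max_jx_T^j\ge\max(b,\sigma^2/a)\ge\sigma\sqrt{R_0}$. Put $y=\sigma\sqrt H$. If $a\le y\le b$, some layer has $x_0\in[y/2,2y]$. This layer has $x_T\le\frac52Cy$, and the claim follows.

If $y<a$, the layer with $x_0=a$ has $x_T\le2Ca$. If $y>b$, the layer with $x_0=b$ has $x_T\le2CH\sigma^2/b$. In both cases $Q\ge R_0/(2CH)$. Since $Q\ge1$, we obtain $Q\ge\sqrt Q\ge\sqrt{R_0/(2CH)}$, which suffices. ∎

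For positive momentum, define

$$B_t=\beta_1\cdots\beta_t,\qquad S_t=\sum_{s<t}\lambda_sB_s,\qquad H_t=\sum_{s<t}B_s^{-2},$$

with $B_0=1$ and $S_0=H_0=0$. Note that $H_t$ does not depend on the learning rates. Since $\Lambda_{s,T}=(S_T-S_s)/B_s$, Eq. 3 becomes

$$x_T=x_0+\sum_{s<T}\frac{(S_T-S_s)^2\,(H_{s+1}-H_s)}{x_s}.\tag{4}$$

**Theorem 3.5 (Speed Limit).** In the discrete model with graded initialization and all $\beta_t>0$, every learning rate schedule satisfies

$$R_T\ge\tfrac25\sqrt{R_0/H_T}.$$

*Proof.* The first summand of Eq. 4 is $S_T^2/x_0$. As $x_s\ge x_0$, the whole sum is at most $H_TS_T^2/x_0$. Apply Proposition 3.4 with $\sigma=S_T$, $H=H_T$ and $C=1$. ∎

In words, $T$ steps act on the weight norms like a single step, up to a factor $H_T$. The bound holds for every sequence $\lambda_t$, so measuring the ELRs during training does not help.

### 3.3 A Matching Warm-Up

**Theorem 3.6 (Optimal Warm-Up).** Consider the discrete model with all $\beta_t\ge\beta_*>0$, and put $C_*=16(1+\beta_*^{-2})^{3/4}$. The schedule

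$$\lambda_t=\kappa\,\frac{H_{t+1}^{1/4}-H_t^{1/4}}{B_t\,H_T^{1/4}}\tag{5}$$

achieves $R_T\le8\sqrt{R_0/H_T}+4C_*$.

*Proof.* We use Eq. 5 for all $t\ge0$, so that $S_t=\kappa(H_t/H_T)^{1/4}$. Fix $t\ge1$. We bound $x_s\le x_t$ in Eq. 4 and obtain a left Riemann sum of a decreasing function:

$$x_t^2\ge\sum_{s<t}(S_t-S_s)^2(H_{s+1}-H_s)\ge S_t^2H_t\int_0^1(1-h^{1/4})^2\,dh=\frac{S_t^2H_t}{15}.$$

Applied at a time $s\ge1$, this gives $1/x_s\le4H_t^{1/4}/(S_tH_s^{3/4})$. For such $s$ we also have $H_{s+1}\le(1+\beta_*^{-2})H_s$. The summands of Eq. 4 with $s\ge1$ therefore add up to at most

$$4S_tH_t^{1/4}\sum_{s=1}^{t-1}\frac{H_{s+1}-H_s}{H_s^{3/4}}\le4S_tH_t^{1/4}(1+\beta_*^{-2})^{3/4}\int_0^{H_t}h^{-3/4}\,dh=C_*S_t\sqrt{H_t}.$$

Altogether, every layer satisfies

$$\tfrac14S_t\sqrt{H_t}\le x_t\le x_0+\frac{S_t^2}{x_0}+C_*S_t\sqrt{H_t}.\tag{6}$$

At $t=T$ we have $S_T=\kappa$ and $x_0+\kappa^2/x_0\le2b=2\kappa\sqrt{R_0}$. Dividing the upper bound by the lower bound proves the claim. ∎

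For graded initializations, the best attainable spread is thus of order $1+\sqrt{R_0/H_T}$. For constant $\beta\in(0,1)$ we have $H_{t+1}=1+\beta^{-2}H_t$ and $H_T\asymp\beta^{-2T}$, and Eq. 5 is an exponential warm-up:

$$\lambda_t\asymp\kappa\,\beta^{T/2-3t/2}.\tag{7}$$

For the increasing momentum $\beta_t=t/(t+3)$, familiar from accelerated methods, $H_T$ is of order $T^7$. Reaching bounded spread then takes $\Theta(R_0^{1/7})$ steps.

### 3.4 Effective Learning Rate Ratios Rotate and Shrink

To reach spreads close to 1, we describe the evolution of a pair of layers exactly. Here we also allow **$\ell_2$ weight decay**, which adds $\omega_tW_t$ to $m_t$ in Eq. 1. The real coefficients $\omega_t$ are arbitrary and shared by all layers.

Let $A_t$ be the area of the parallelogram spanned by $W_t$ and $m_t$, the analogue of angular momentum. The pair $W_{t+1},m_t$ spans the same area, and in the discrete model $g_{t+1}$ is orthogonal to both vectors. Hence

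$$A_0=1,\qquad A_{t+1}^2=\beta_{t+1}^2A_t^2+1.$$

So $A_t$ is the same in all layers, $1\le A_t^2\le t+1$, and no weight vector vanishes. We put $\gamma_{t+1}=\beta_{t+1}A_t/A_{t+1}\in[0,1)$ and define the complex numbers

$$\zeta_t=\frac{-\langle W_t,m_t\rangle+\mathrm iA_t}{x_t},\qquad u_{jk}(t)=\frac{\sqrt{x_t^jx_t^k}}{A_t}\,\big(\zeta_t^j-\zeta_t^k\big).$$

Then $\operatorname{Im}u_{jk}=R_{jk}^{1/2}-R_{jk}^{-1/2}$ and $\operatorname{Re}u_{jk}(0)=0$.

**Proposition 3.7 (Ratios Rotate and Shrink).** Consider the discrete model with any $\ell_2$ weight decay. Let $\theta_t^j$ be the angle between $W^j_t$ and $W^j_{t+1}$, and put $\phi_t=\theta_t^j+\theta_t^k$. Then $u_{jk}(t+1)$ is obtained from $e^{-\mathrm i\phi_t}u_{jk}(t)$ by multiplying its real part by $\gamma_{t+1}$. In particular,

$$\gamma_{t+1}|u_{jk}(t)|\le|u_{jk}(t+1)|\le|u_{jk}(t)|.\tag{8}$$

*Proof.* Identify the plane of $W_t$ and $m_t$ with $\mathbb C$, oriented so that $-m_t=\zeta_tW_t$. Then $W_{t+1}=(1+\lambda_t\zeta_t)W_t$, which means

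$$1+\lambda_t\zeta_t=e^{\mathrm i\theta_t}\sqrt{x_{t+1}/x_t}.\tag{9}$$

Dividing $-m_t$ by $W_{t+1}$ gives

$$\zeta_t^+:=\frac{\zeta_t}{1+\lambda_t\zeta_t}=\frac{-\langle W_{t+1},m_t\rangle+\mathrm iA_t}{x_{t+1}}.$$

Subtracting these fractions for two layers and using Eq. 9, we find

$$\frac{\sqrt{x^j_{t+1}x^k_{t+1}}}{A_t}\,\big(\zeta_t^{+j}-\zeta_t^{+k}\big)=e^{-\mathrm i\phi_t}u_{jk}(t).\tag{10}$$

Finally, $\operatorname{Re}\zeta_{t+1}=\beta_{t+1}\operatorname{Re}\zeta_t^+-\omega_{t+1}$ and $\operatorname{Im}\zeta_{t+1}=(A_{t+1}/A_t)\operatorname{Im}\zeta_t^+$. The term $\omega_{t+1}$ cancels in the difference of two layers, and the claim follows. ∎

Eq. 10 is an instance of the classical fact that real Möbius maps preserve hyperbolic distance. Without weight decay, the proof shows inductively that $\operatorname{Re}\zeta_t\ge0$, so $0<\theta_t<\pi/2$ whenever $\lambda_t>0$. Taking imaginary parts in the proposition also yields

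$$|\operatorname{Re}u_{jk}(t)|\,\sin\phi_t\le|\operatorname{Im}u_{jk}(t)|+|\operatorname{Im}u_{jk}(t+1)|.\tag{11}$$

**Corollary 3.8 (No Widening, No Finite Convergence).** The following hold in the discrete model.

1. For all schedules, $|\ln R_{jk}(t)|\le|\ln R_{jk}(0)|$. Without momentum, $|\ln R_{jk}(t)|$ is non-increasing.
2. Suppose that momentum is always positive, there is no weight decay, and $R_{jk}(0)\ne1$. If $\lambda_t>0$, then $R_{jk}(t)$ and $R_{jk}(t+1)$ are not both 1.

*Proof.* The first statement follows from Eq. 8, because $u_{jk}$ is purely imaginary at time 0, and at all times if there is no momentum. For the second, two consecutive ratios equal to 1 would force $u_{jk}(t)=0$ by Eq. 11. This contradicts the left inequality of Eq. 8. ∎

The first statement corrects one interpretation given by Ali Mehmeti-Göpel and Wand. Within their model, a step above the critical learning rate reverses the order of the extreme layers but cannot increase the spread. The widening that they measure must come from effects outside the model. The second statement shows that their exact convergence in finitely many steps has no counterpart with momentum, so we fix a tolerance instead.

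**Theorem 3.9 (Warm-Up Length).** Consider the discrete model with graded initialization, constant $\beta\in(0,1)$ and no weight decay. For $0<\varepsilon\le1$, let $N$ be the least number of steps in which some schedule reaches spread at most $1+\varepsilon$. There is a constant $C$ depending only on $\beta$ such that

$$\frac{\ln R_0}{2\ln(1/\beta)}-C\;\le\;N\;\le\;\frac{\ln R_0}{2\ln(1/\beta)}+C\ln\frac2\varepsilon .$$

The upper bound is achieved by a warm-up after which the spread stays at most $1+\varepsilon$ under every continuation of the schedule.

We prove this in Appendix A. The idea is that under Eq. 5 the rotation angles eventually stay away from $0$ and $\pi$, so any two consecutive steps contract $u_{jk}$.

### 3.5 Arbitrary Momentum Schedules and Weight Decay

The next theorem includes small momentum and buffer resets. Up to polynomial factors, an optimal step either multiplies the spread by $\beta_t$ or takes its square root, whichever achieves less.

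**Theorem 3.10 (All Momentum Schedules).** Consider the discrete model with graded initialization and any $\beta_t\in[0,1]$. Define

$$F_0=R_0,\qquad F_{t+1}=\max\big(\beta_tF_t,\sqrt{F_t}\big).$$

1. Every choice of learning rates and $\ell_2$ weight decay satisfies $R_T\ge4F_T/(9L^2T)$.
2. The schedule $\lambda_t=b/F_{t+1}$ without weight decay achieves $R_T\le2T^3F_T$.

The proof is in Appendix A. For constant momentum, $F_T\ge\beta^{T-1}\sqrt{R_0}$. On the exploding profile, weight decay of any strength therefore saves at most $O(\log L)$ steps in reaching a fixed spread.

## 4 Validity Beyond the Model

In real training, base gradients fluctuate, and gradients can point against the buffer (Kosson et al., 2024b). We now allow both. The losses are arbitrary scale-invariant functions that may couple the layers in any way. Momentum is constant, there is no weight decay, and we write $r_t=\|W_t\|$.

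### 4.1 Regular Runs

**Definition 4.1 (Regular Run).** For $K\ge1$, a run of $T$ steps is *$K$-regular* if every layer satisfies

$$\frac{c_0}{K}\le c_t\le Kc_0\quad(t\le T),\qquad\|W_{t+1}-W_t\|\ge\frac{\lambda_tc_0}{Kr_t}\quad(t<T).$$

The discrete model is 1-regular. The second condition excludes near-complete cancellation of gradient and buffer. For example, it holds if the first condition holds with $K/2$ and the angle between $g_t$ and $m_{t-1}$ never exceeds $150^\circ$.

Some condition of this kind is necessary. Take $\lambda_0=0$ and $g_1=-(\beta-\delta)g_0$, where each layer uses $\delta=\sqrt{x_0(b-x_0)}/\lambda_1$. For large $\lambda_1$ we have $c_1\in[\beta/2,1]$. Yet $x_2=b$ in every layer, so $c_2=1$ gives $R_2=1$.

Eq. 3 is no longer available. We replace it by a convexity property in the time variable $S_t=\sum_{s<t}\lambda_s\beta^s$, which strengthens the norm growth noted by Li and Arora (2020).

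**Proposition 4.2 (Weight Norms Are Convex).** For $\beta\in(0,1)$, every run of Eq. 1 satisfies

$$r_{t+1}^2\ge r_t^2+\|W_{t+1}-W_t\|^2.\tag{12}$$

Moreover, $(r_t-r_0)/S_t$ is non-decreasing over the times with $S_t>0$.

*Proof.* The convex function $\lambda\mapsto\|W_t-\lambda m_t\|$ has slope $\mu_t=-\langle W_t,m_t\rangle/r_t$ at $0$ and slope $\mu_t^+=-\langle W_{t+1},m_t\rangle/r_{t+1}\ge\mu_t$ at $\lambda_t$. Scale invariance gives $\mu_0=0$ and $\mu_{t+1}=\beta\mu_t^+$. By induction $\mu_t\ge0$, which implies Eq. 12.

Write $r_{t+1}-r_t=\lambda_t\nu_t$ with $\nu_t\in[\mu_t,\mu_t^+]$. Then $\nu_{t+1}\ge\beta\nu_t$, so $\nu_t/\beta^t$ is non-decreasing. The quotient $(r_t-r_0)/S_t$ is the running average of this sequence with weights $\lambda_s\beta^s$, so it is non-decreasing too. ∎

### 4.2 The Speed Limit for Regular Runs

**Theorem 4.3 (Speed Limit for Regular Runs).** Consider the buffer form with constant $\beta\in(0,1)$.

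1. Whatever the schedule, every $K$-regular run with graded initialization satisfies
$$R_T\ge\frac{(1-\beta)^{3/2}}{20K^4}\,\beta^T\sqrt{R_0}.$$
2. Every $K$-regular run with the schedule of Eq. 5 satisfies $R_T\lesssim K^6\big(1+\beta^T\sqrt{R_0}\big)$.

*Proof.* Since $E(T)=c_T/x_T$, the spread $R_T$ is within a factor $K^2$ of $Q=\max_jx^j_T/\min_jx^j_T$. Eq. 2 and $\Lambda_{s,T}\le\beta^{-s}S_T$ give

$$r_T\le r_0+KS_T\sum_{s<T}\frac{\beta^{-s}}{r_s}.\tag{13}$$

We begin with the first statement. As $r_s\ge r_0$, Eq. 13 yields $r_T\le r_0+GS_T/r_0$ with $G=K\beta^{-T}/(1-\beta)$. We claim that also

$$r_T\ge\eta S_T/r_0,\qquad\eta=\sqrt{1-\beta}/(4K).$$

Let $\tau\le T$ be the first time with $r_\tau\ge2r_0$, or $\tau=T$ if there is none. Each step $t<\tau$ has length at least $\lambda_t/(2Kr_0)$. Eq. 12 and the Cauchy–Schwarz inequality give

$$r_\tau^2\ge\frac{\sum_{t<\tau}\lambda_t^2}{4K^2r_0^2}\ge\frac{(1-\beta^2)S_\tau^2}{4K^2r_0^2}\ge\Big(\frac{2\eta S_\tau}{r_0}\Big)^2.$$

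This proves the claim if $\tau=T$. Otherwise $r_\tau\ge2r_0$ and $S_\tau>0$, and Proposition 4.2 gives

$$\frac{r_T}{S_T}\ge\frac{r_\tau-r_0}{S_\tau}\ge\frac{r_\tau}{2S_\tau}\ge\frac{\eta}{r_0}.$$

Proposition 3.4 now applies with $\sigma=\eta S_T$, $H=G^2/\eta^2$ and $C=2$. It gives $Q\ge\eta\sqrt{R_0}/(5G)$, and dividing by $K^2$ proves the first statement.

For the second statement, Eq. 12, regularity and the AM–GM inequality give

$$r_{t+1}^2\ge r_t^2+\frac{\lambda_t^2}{K^2r_t^2}\ge\frac{2\lambda_t}{K}.\tag{14}$$

By Eq. 7, we get $r_s^2\gtrsim\kappa\beta^{T/2-3s/2}/K$ for $1\le s\le T$. Hence $x_T\gtrsim\kappa\beta^{-T}/K$, and

$$\sum_{s=1}^{T-1}\frac{\beta^{-s}}{r_s}\lesssim\sqrt{K/\kappa}\;\beta^{-T/4}\sum_{s<T}\beta^{-s/4}\lesssim\sqrt{K/\kappa}\;\beta^{-T/2}.$$

We insert this into Eq. 13, using $S_T=\kappa$ and $\max(r_0,\kappa/r_0)\le\sqrt b$. The result is $x_T\lesssim K^3(b+\kappa\beta^{-T})$. Since $b/\kappa=\sqrt{R_0}$, we conclude that $Q\lesssim K^4(1+\beta^T\sqrt{R_0})$. ∎

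The dependence on $K$ is polynomial. On the exploding profile, bounded spread therefore requires $(1-o(1))\frac{\ln\alpha}{2\ln(1/\beta)}L$ steps even if $K=e^{o(L)}$.

### 4.3 Two Implementations of Momentum

The **velocity form** of momentum applies the learning rate before storing a gradient:

$$v_t=\beta v_{t-1}+\lambda_tg_t,\qquad W_{t+1}=W_t-v_t,\qquad v_{-1}=0.$$

At a constant learning rate, it produces the same weights as Eq. 1. During warm-up, it tolerates a coarse version of the momentum-free scaling of Byers and Xu (2008).

**Theorem 4.4 (Fast Warm-Up in Velocity Form).** Let $\beta\in[0,1)$ and $\lambda_t=4^t\,b\,R_0^{-2^{-t-1}}$. Every $K$-regular run of the velocity form with this schedule satisfies

$$R_T\le\frac{4K^6}{(1-\beta)^2}\,R_0^{2^{-T}}.$$

*Proof.* By induction, $\langle W_t,v_t\rangle=\beta(\langle W_{t-1},v_{t-1}\rangle-\|v_{t-1}\|^2)\le0$. So Eqs. 12 and 14 hold here as well. Together with $r_0^2\ge b/R_0$, they give

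$$r_t^2\ge\frac{4^t\,b\,R_0^{-2^{-t}}}{2K}\qquad(0\le t\le T).$$

It follows that $\lambda_t/r_t\le2^t\sqrt{2Kb}$. Each $g_t$ enters $W_T$ with a coefficient of size at most $\lambda_t/(1-\beta)$, so

$$r_T\le\sqrt b+\frac{K}{1-\beta}\sum_{t<T}\frac{\lambda_t}{r_t}\le\frac{2^T\sqrt{2K^3b}}{1-\beta}.$$

Thus $Q\le4K^4(1-\beta)^{-2}R_0^{2^{-T}}$, and $R_T\le K^2Q$. ∎

### 4.4 Evaluation for Exploding Gradients

Table 1 collects the consequences for the exploding profile. The second and third rows also hold for $K$-regular runs with fixed $K$.

**Table 1.** Least number of steps needed to bring the spread below a sufficiently large constant in the discrete model, as $L\to\infty$ with $\beta\in(0,1)$ fixed.

| Optimizer | Steps | Theorems |
|---|---|---|
| No momentum | $(1+o(1))\log_2L$ | 3.10, 4.4 |
| Velocity form | at most $\log_2L+O(1)$ | 4.4 |
| Buffer form | $\frac{\ln\alpha}{2\ln(1/\beta)}L+O(1)$ | 3.9, 4.3 |
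| Buffer form, best $\ell_2$ weight decay | $\frac{\ln\alpha}{2\ln(1/\beta)}L+O(\log L)$ | 3.9, 3.10 |
| Buffer form, $\beta_t=t/(t+3)$ | $\Theta(\alpha^{L/7})$ | 3.5, 3.6 |

The difference is already large at the depth $L=110$ studied by Ali Mehmeti-Göpel and Wand, where $R_0\approx1.17\cdot10^9$. Without momentum, a step at the current critical learning rate turns a spread $R$ into at most $(R^{1/2}+R^{-1/2})/2$. Four such steps bring the spread below 1.3. In buffer form, Theorem 3.5 shows that spread 2 requires $H_T\ge R_0/25$. This means at least 77 steps for $\beta=0.9$ and at least 685 steps for $\beta=0.99$.

The linear lower bound also applies to $\operatorname{std}(\ln E)$, the measure of spread used in their experiments. Put $D=\ln R_T$. One of the two extreme values of $\ln E$ lies at least $D/2$ from the mean. In the discrete model, neighboring layers differ by at most $\ln4$ by Corollary 3.8. So at least $D/(4\ln4)$ layers lie at least $D/4$ from the mean, and $\operatorname{std}(\ln E)^2\ge D^3/(90L)$. Asking only for a bounded standard deviation thus saves at most $O(L^{1/3})$ steps.

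## 5 Discussion and Future Work

We asked how far a warm-up of $L$ steps can be shortened when gradients explode at initialization. On regular runs, logarithmically many steps give bounded spread without momentum or in velocity form. With a momentum buffer, linearly many are necessary, and an exponential warm-up attains the optimal leading constant. In the discrete model, the optimal length is governed by the momentum schedule, and $\ell_2$ weight decay barely changes it. This suggests lowering momentum or resetting the buffer during the first steps of training.

Our results concern ELR spread and say nothing about the training loss. The optimal schedules take very large initial steps in the layers with the highest ELRs, and we have not tested whether real networks remain regular under them. Indeed, Goyal et al. (2017) found the buffer form more stable when the learning rate rises sharply, so stability and fast equalization may conflict. A network could also evade our lower bound by changing its base gradients by factors exponential in $L$.

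We leave open the optimal dependence on $\varepsilon$ in Theorem 3.9, the polynomial factors in Theorem 3.10, and the extension to decoupled weight decay and adaptive optimizers.

## A Additional Proofs

**Proof of Theorem 3.9.** If $N=0$, then $R_0\le2$. Otherwise Theorem 3.5 gives $H_N\ge R_0/25$. Since $H_N\asymp\beta^{-2N}$, the lower bound follows in both cases.

For the upper bound, let $T\ge1$ be minimal with $H_T\ge R_0$, so that $T\le\frac{\ln R_0}{2\ln(1/\beta)}+2$. Use Eq. 5 for all $t\ge0$ and put $y_t=S_t\sqrt{H_t}$. For $t\ge T$ we have

$$x_0\le\kappa\sqrt{R_0}\le y_t,\qquad\frac{S_t^2}{x_0}\le S_t\Big(\frac{H_t}{H_T}\Big)^{1/4}\sqrt{R_0}\le y_t.$$

Eq. 6 therefore gives $x_t\asymp y_t$ in every layer. Moreover, $\beta^{-2}\le H_{t+1}/H_t\le1+\beta^{-2}$ and $\sqrt{H_t}\asymp\beta^{-t}$, so

$$\lambda_t=\beta^{-t}(S_{t+1}-S_t)\asymp y_t\asymp y_{t+1}.$$

By Eq. 9 and $\operatorname{Re}\zeta_t\ge0$,

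$$\sin\theta_t=\frac{\lambda_tA_t}{\sqrt{x_tx_{t+1}}}\gtrsim1,\qquad\cos\theta_t\ge\sqrt{\frac{x_t}{x_{t+1}}}\gtrsim1.$$

Hence there is $\delta=\delta(\beta)>0$ such that $\sin\phi_t\ge\delta$ for all pairs of layers and all $t\ge T$. The spreads $R_T$ and $R_{T+1}$ are bounded, so Eq. 11 gives $|u_{jk}(T)|\lesssim1$.

Since $A_t^2=\sum_{s\le t}\beta^{2s}$ increases, we have $\gamma_t\le\beta$. Multiplying the real part by a number in $[0,\beta]$ strictly shortens every complex number that is not purely imaginary. A rotation with $\sin\phi\ge\delta$ moves every non-zero imaginary number off the imaginary axis. Two consecutive steps of Proposition 3.7 thus form a real-linear map of norm less than 1. Its parameters range over a compact set determined by $\beta$, so this norm is at most some $q(\beta)<1$.

Within $\lesssim\ln(2/\varepsilon)$ further steps, all pairs therefore satisfy $|u_{jk}|\le\varepsilon/2$. By Eq. 8, this persists under every continuation. Finally, $|\ln R_{jk}|\le|R_{jk}^{1/2}-R_{jk}^{-1/2}|\le\varepsilon/2$ and $e^{\varepsilon/2}\le1+\varepsilon$. ∎

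**Proof of Theorem 3.10.** We begin with the first statement. Fix $0\le s<t\le T$ and put $P=\beta_{s+1}\cdots\beta_{t-1}$. Choose layers $j,k$ with $R_{jk}(s)=R_s$, so that $|u_{jk}(s)|\ge\sqrt{R_s}-1$. We have $\gamma_{s+1}\cdots\gamma_{t-1}=PA_s/A_{t-1}\ge P/\sqrt T$, and Eq. 8 gives

$$|u_{jk}(t-1)|\ge\frac{P}{\sqrt T}\big(\sqrt{R_s}-1\big).$$

For an upper bound, we telescope $\zeta_{t-1}^{+j}-\zeta_{t-1}^{+k}$ along the graded numbering and apply Eq. 10 to each term. Its prefactors for different pairs differ by a factor of at most $R_t$. Eq. 8 gives $|u_{\ell,\ell+1}(t-1)|\le|u_{\ell,\ell+1}(0)|\le3/2$, so

$$|u_{jk}(t-1)|\le R_t\sum_{\ell<L}|u_{\ell,\ell+1}(t-1)|\le\tfrac32(L-1)R_t.$$

Combining the two bounds with $P/\sqrt T\le1\le R_t$ yields

$$R_t\ge\frac{\beta_{s+1}\cdots\beta_{t-1}\sqrt{R_s}}{M},\qquad M=\tfrac32L\sqrt T.\tag{15}$$

We now show $R_t\ge F_t/M^2$ by induction on $t$. This holds at $t=0$. For $t\ge1$, let $s<t$ be the last index with $F_{s+1}=\sqrt{F_s}$, which exists because $\beta_0=0$. Then $F_t=\beta_{s+1}\cdots\beta_{t-1}\sqrt{F_s}$. Inserting $\sqrt{R_s}\ge\sqrt{F_s}/M$ into Eq. 15 completes the induction, and $t=T$ gives the first statement.

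For the second statement, $F_{t+1}\ge\beta_tF_t$ implies $\beta_t\lambda_t\le\lambda_{t-1}$, and hence $\Lambda_{s,T}\le T\lambda_s$. Eq. 3 gives $x_{t+1}\ge\lambda_t^2/x_t\ge\lambda_t^2/x_{t+1}$, so $x_{t+1}\ge\lambda_t$. Together with $x_0\ge b/F_0$, this shows $x_s\ge b/F_s$ for all $s$. Using $F_{s+1}^2\ge F_s$, we obtain

$$\frac{\Lambda_{s,T}^2}{x_s}\le\frac{T^2\,b\,F_s}{F_{s+1}^2}\le T^2b.$$

By Eq. 3, every layer satisfies $b/F_T\le x_T\le b(1+T^3)$, so $R_T\le2T^3F_T$. ∎
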